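# Single Index Bandits with Arbitrary Arm Distributions: The Minimax Regret in Dimension, Arms and Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single index bandit, $K$ arms are drawn i.i.d. in each of $T$ rounds, and the mean reward of an arm is an unknown function of an unknown projection of its $d$ features. For non-monotone reward functions, the algorithms designed for this model need a smooth arm density and a non-vanishing Stein signal. We drop both requirements and determine the minimax regret. For Lipschitz reward functions and finite-variance noise it equals, up to logarithmic factors,
$$\min\Big\{T,\ \ T^{2/3}+(dK^2T^3)^{1/5}+\sqrt{dKT}\Big\}.$$
The upper bound holds for every arm distribution, and the learner need not know that distribution. The lower bound holds already for standard Gaussian arms once $d\gtrsim\log^6K$. The middle term is a nonparametric testing rate, and it dominates for $d^3K\le T\le d^3K^6$. At longer horizons, not knowing the index costs only logarithmic factors. Our algorithm uses one candidate direction to create near-replicates of arms, and then uses the replicates to certify a second direction. Its running time is exponential in $d$.

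## 1 Introduction

Generalized linear bandits (Filippi et al., 2010) model the mean reward of an arm $x$ as $f(x^\top\theta_*)$ for a function $f$ given to the learner. Kang et al. (2026) introduced the single index bandit (SIB), where $f$ is also unknown and the $K$ arms of a round are drawn independently from a distribution $\mathcal D$. They obtain regret of order $\sqrt T$ for increasing $f$, and of order $d^{3/8}T^{3/4}$ for general $f$ with Gaussian arms. They leave open the best rate for general $f$ and the removal of the Gaussian design. Dey et al. (2026) proved the bound $\tilde O(d^2T^{2/3})$ and showed that the exponent $2/3$ is optimal. Liu et al. (2026) reduced the dimension factor to a cube root for well-conditioned designs.

All three works estimate $\theta_*$ through Stein's identity. The bounds above therefore need a known smooth density and a *Stein signal* $\mu_*=\mathbb Ef'(X^\top\theta_*)$ bounded away from zero. Both conditions fail in simple cases. Discrete features have no density, and $\mu_*=0$ for every even $f$ under a centered Gaussian design. Without these conditions, the best guarantee we know comes from running EXP4 (Auer et al., 2002) on a cover of the model, which gives $\tilde O(K^{1/3}T^{2/3}+\sqrt{dKT})$. A learner who is told $\theta_*$ pays only $\tilde O(T^{2/3})$. What it costs not to know the index has thus remained open.

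We show that the minimax regret is governed by
$$\mathfrak R(d,K,T)=\min\Big\{T,\ T^{2/3}+(dK^2T^3)^{1/5}+\sqrt{dKT}\Big\}.$$
This rate has four regimes:

| Horizon | $T\le dK$ | $dK\le T\le d^3K$ | $d^3K\le T\le d^3K^6$ | $T\ge d^3K^6$ |
|---|---|---|---|---|
| Regret | $T$ | $\sqrt{dKT}$ | $d^{1/5}K^{2/5}T^{3/5}$ | $T^{2/3}$ |

The following heuristic explains the exponent $3/5$. Let $f$ be flat except for $m\approx1/\varepsilon$ bumps of height $\pm\varepsilon$, placed in a tail of probability $1/K$. A typical round offers one arm in the tail, but a learner who does not know $\theta_*$ pulls it only once in $K$ rounds. One such pull says almost nothing about $\theta_*$, because the sign of the bump is unknown. Information comes from pairs of pulls in the same bump. There are about $(T/K)^2/m$ such pairs, each worth $\varepsilon^4$ nats, and about $d$ nats are needed. This gives $\varepsilon^5\approx dK^2/T^2$.

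Our contributions are as follows.

- We construct a single index estimator, PACER, that abstains on at most half of the arm distribution. On the rest it is accurate outside a set of prescribed small probability (Theorem 3.1). A guarantee of this kind survives maximization over $K$ arms, whereas a mean-squared bound can lose a factor $\sqrt K$.
- We use it in an epoch-based algorithm, EPACER, with regret $\tilde O(\mathfrak R(d,K,T))$ (Theorem 3.2). The arm distribution is unknown and may be discrete or degenerate. No monotonicity or Stein signal is assumed.
- We prove a lower bound of order $\mathfrak R(d,K,T)/\log^2K$ for standard Gaussian arms (Theorem 3.3). Up to logarithms, the Gaussian design is therefore as hard as any other.
- We extend both bounds to sparse parameters, with the sparsity in place of $d$ (Corollary 3.5).

Appendix A discusses related work, and Appendix B separates the new ideas from the borrowed ones.

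## 2 Preliminaries

In round $t\in[T]$ the learner sees $K\ge2$ arms $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, drawn i.i.d. from $\mathcal D$ independently of the past. It pulls one of them, $x_t$, and observes $y_t=f(x_t^\top\theta_*)+\eta_t$. The noise variables are i.i.d., independent of the arms, and have mean zero and variance at most $\sigma^2$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{a\in[K]}f(x_{t,a}^\top\theta_*)-f(x_t^\top\theta_*)\Big).$$

**Assumption 2.1.** We have $\|\theta_*\|_2\le1$. The function $f$ is $L_{f'}$-Lipschitz and $|f|\le L_f$. The set $\mathcal X=\{x:\|x\|_\infty\le L,\ |x^\top\theta_*|\le L\}$ satisfies $\mathcal D(\mathcal X)\ge1-1/(KT^2)$.

The learner knows $T,L,L_f,L_{f'},\sigma$, but not $f$, $\theta_*$ or $\mathcal D$. The assumption covers the normalization $\|\theta_*\|_1=1$, $\|x\|_\infty\le L$ of Kang et al. (2026). It also covers $\mathcal D=N(0,I_d)$ with any unit vector $\theta_*$ and $L=O(\sqrt{\log(dKT)})$.

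**Definition 2.2.** For $\theta\in\mathbb R^d$, let $z_\theta(x)$ be the point of $[0,1]$ nearest to $\frac12+\frac{x^\top\theta}{2L}$. Split $[0,1]$ into $M$ intervals of equal length. Their preimages under $z_\theta$ are the *$(\theta,M)$-cells*.

Our algorithms work with truncated rewards. Put $\tau_0=L_f+2\sigma$ and $M_0=2\tau_0+2LL_{f'}$. The *label* of a pull and its mean are
$$\tilde y=\tfrac12+\frac{\max\{-\tau_0,\min\{y,\tau_0\}\}}{M_0}\in[0,1],\qquad r(x)=\mathbb E[\tilde y\mid x].$$
Truncation replaces $f$ by an increasing transform of $f$, so it does not change which arm is best (Lemma D.1).

The letters $c,C$ denote positive universal constants, and $\lesssim$ hides such a constant. The notation $\tilde O$ also hides powers of $\log(dKT)$. Constants in the algorithms are taken sufficiently large.

## 3 Methods

### 3.1 Single Index Model Estimator with Abstention

Let $\nu$ be an unknown distribution on $\mathcal X$. We say that a learner has *$(\beta,\kappa)$-access* to $\nu$ if, in each round, it may request a set $V$, and with conditional probability at least $\frac12\min\{\beta,\kappa\nu(V)\}$ it receives a fresh labelled sample from $\nu(\cdot\mid V)$. Otherwise it receives nothing. For example, choosing among $K$ independent draws from $\nu$ gives $(1,K)$-access.

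The estimator takes a finite set $\Theta$ of directions, an integer $m\ge2$, a tolerance $\delta\in(0,1]$, and numbers $\iota,\bar d$ such that
$$\bar d\ge\iota+\log|\Theta|,\qquad \iota\ge\max\{1,\log(2m\bar d/\delta)\}.\tag{1}$$
Set
$$h=\frac1m,\qquad N=m\Big\lceil\frac{10}{\sqrt\delta}\Big\rceil,\qquad n=\Big\lceil C\iota m^2\Big(m+\frac{\sqrt{m\bar d}+\bar d}{\delta}\Big)\Big\rceil .$$
A *batch* consists of $n$ fresh labelled samples from $\nu$.

**Algorithm 1: PAired CErtified Regression (PACER)**

1. *Pilot.* On a first batch, compute the least-squares fit $g$ among functions that take values in $\{0,\frac1{100m},\dots,1\}$ and are constant on the $(\theta,100m)$-cells of some $\theta\in\Theta$.
2. *Candidate regions.* Call a $(\theta,m)$-cell *full* if it holds at least $n/(1000m)$ points of a second batch, and let $g_\theta$ be the mean label in that cell. Let $H_\theta$ be the set of $x$ in full cells with $|g_\theta(x)-g(x)|\le4h$.
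3. *Trimming.* Let $\hat\nu$ be the empirical measure of a third batch, and let $\Theta_0=\{\theta:\hat\nu(H_\theta)\ge0.96\}$. For $\alpha\in\Theta_0$, call an $(\alpha,N)$-cell $Q$ *large* if $\hat\nu(Q)\ge1/(100N)$. For $\alpha,\theta\in\Theta_0$, a *piece* is a set $Q\cap H_\alpha\cap H_\theta$ with $Q$ large and $\hat\nu(Q\cap H_\alpha\cap H_\theta)\ge\hat\nu(Q)/2$. Let $G_{\alpha,\theta}$ be the union of the pieces.
4. *Probes.* Let $\tilde\nu$ be the empirical measure of a fourth batch. A *test* is a tuple $(\alpha,\theta,\theta',\pm,\mu)$ with $\alpha,\theta\in\Theta_0$, $\theta'\in\Theta$, and $\mu\in[\delta/m,1]$ a power of two. For each $(\theta',m)$-cell $I_j$, the sets $G_{\alpha,\theta}\cap I_j\cap\{\pm g\le u\}$, $u\in h\mathbb Z$, are nested. The *probe* $S_j$ is the smallest of them with $\tilde\nu$-mass at least $\mu$. Omit $j$ if there is none.
5. *Pairing.* For each test, put $\ell=\lceil n\mu/100\rceil$ and take the first $2\ell$ points of a fifth batch in each $S_j$. Match each of them with the first unused point of a sixth batch in the same piece of $G_{\alpha,\theta}$, and subtract the partner's label from its own. Let $Y_j$ and $Y_j'$ be the averages of the first and the last $\ell$ differences in $S_j$. All tests share these two batches. Choose $\alpha\in\Theta_0$ such that $\sum_jY_jY_j'\le\delta h^2/\mu$ in every test whose first entry is $\alpha$.
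6. *Replication.* For each $u\in\{h,2h,4h,\dots\}$ with $u\le1$, draw $s_u=\lceil C\bar du/(\delta h)\rceil$ points from $\nu$. For each draw $x$ whose $(\alpha,N)$-cell $Q$ is large, collect $\ell_u=\lceil C\iota/u^2\rceil$ new samples from $\nu(\cdot\mid Q)$. To do so, keep requesting the union of the cells that still need samples. Discard $\theta$ if, for some $u$ and some draw $x\in G_{\alpha,\theta}$, the average of $\tilde y-g$ over that draw's samples in $G_{\alpha,\theta}$ exceeds $7h+u$ in absolute value.
7. Return $g$ and $G=G_{\alpha,\theta}$ for any $\theta\in\Theta_0$ that was not discarded.

Empty averages are zero. If a step cannot be carried out, the algorithm returns $G=\emptyset$.

**Theorem 3.1** (Certified regression). *Assume (1), and suppose that some $\theta^\circ\in\Theta$ satisfies*
$$|r(x)-r(x')|\le|z_{\theta^\circ}(x)-z_{\theta^\circ}(x')|+\frac{\delta}{10^4m}\qquad\text{for all }x,x'\in\mathcal X.\tag{2}$$
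*Outside a failure event of probability $O(e^{-\iota})$, Algorithm 1 returns $(g,G)$ with*
$$\nu(G)\ge\tfrac12,\qquad \nu\big(G\cap\{|r-g|>22/m\}\big)\lesssim\iota\delta .$$
*Under $(\beta,\kappa)$-access, the expected number of rounds until it stops or a failure occurs is at most*
$$C\iota^3m^2\left(\frac{m+(\sqrt{m\bar d}+\bar d)/\delta}{\min\{\beta,\kappa\}}+\frac{m}{\kappa\sqrt\delta}\right).\tag{3}$$

**Proof sketch of Theorem 3.1.** Let $P$ average over pieces. Step 5 finds $\alpha$ for which $r$ and $Pr$ have nearly the same mean on almost every probe. A test has at most $m$ probes, so its cost involves $\sqrt{m\bar d}$, although there may be many more than $m$ pieces. Step 6 evaluates $P(r-g)$ at random points with little noise, and so finds a region where $P(r-g)$ is rarely large. If $r-g$ were often large on that region, it would be large on many probes of the true direction. Step 5 would then force $P(r-g)$ to be large on those probes as well. Appendix C gives the proof.

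### 3.2 Algorithm Agnostic to the Reward Function and the Arm Distribution

Let $\Theta$ be the grid of spacing $1/(10^7dKT)$ in $[-1,1]^d$. Put $\iota=C\log(KT)$, $\bar d=\iota+\log|\Theta|$, and
$$\varepsilon_0=T^{-1/3}+(\bar dK^2/T^2)^{1/5}+(\bar dK/T)^{1/2}.$$
If $\varepsilon_0>1/2$, every policy meets the bound below. Otherwise let $\varepsilon\in[\varepsilon_0,2\varepsilon_0)$ be a power of two.

The algorithm keeps an interval $[\underline r(x),\overline r(x)]$ for every $x$, initially $[0,1]$. Among arms $x_1,\dots,x_K$, arm $a$ is *active* if $\overline r(x_a)\ge\max_b\underline r(x_b)$. Unless instructed otherwise, the algorithm pulls any active arm. It stops at round $T$, wherever it is in the schedule.

**Algorithm 2: Epoched PACER (EPACER)**

For each *epoch* $\gamma=1,\frac12,\dots,\varepsilon$, and within it for each $w=1,\frac12,\dots,\gamma$, perform the following *sweep*. Intervals change only at the end of a sweep. Write $n_\gamma=\lceil CK\iota/\gamma\rceil$.

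1. Observe $n_\gamma$ rounds. Let $\hat q(u)$ be the fraction of them with $\max_b\underline r(x_b)\le u$.
2. For $\beta=1,\frac12,\dots,\gamma/w$, set
$$A=\{x:\overline r(x)-\underline r(x)=w,\ \ \beta\le\hat q(\overline r(x))<2\beta\},\qquad u_\beta=\min\{u:\hat q(u)\ge\beta\}.$$
Call arm $a$ *free* if $\underline r(x_b)\le u_\beta$ for all $b\ne a$. Repeat the following.
   - Observe $n_\gamma$ rounds, and let $\hat\kappa$ be the average number of free arms in $A$. If $\hat\kappa<\gamma/w$, move to the next $\beta$.
   - Call PACER on $\nu=\mathcal D(\cdot\mid A)$ with $m=256/w$ and $\delta=\varepsilon/(w\hat\kappa)$. Serve a request $V\subseteq A$ by finding the first arm in $V$ and pulling it if it is free.
   - Record the output $(g,G)$, where $G\subseteq A$, and replace $A$ by $A\setminus G$.
3. For each recorded $(g,G)$ and each $x\in G$, replace the interval $[l,l+w]$ of $x$ by one of $[l,l+\frac w2]$, $[l+\frac w4,l+\frac{3w}4]$, $[l+\frac w2,l+w]$. Choose one that contains $[l,l+w]\cap[g(x)-\frac{22}m,g(x)+\frac{22}m]$. This is possible because $44/m\le w/4$.

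**Theorem 3.2.** *Under Assumption 2.1, for every arm distribution $\mathcal D$, Algorithm 2 satisfies*
$$\mathbb ER_T=\tilde O\big(M_0\,\mathfrak R(d,K,T)\big).$$

**Proof sketch of Theorem 3.2.** Because the arms are independent, a free arm is an unbiased sample from the requested set. It is also active, so exploration in epoch $\gamma$ costs $\tilde O(\gamma)$ per round. Each call to PACER halves the mass of $A$, so there are only polylogarithmically many calls. By (3), each costs regret $\tilde O(\varepsilon^{-2}+K\sqrt d\,\varepsilon^{-3/2}+Kd/\varepsilon)$. An interval of length $w$ is shortened wrongly for an active arm with probability $\tilde O(\varepsilon/w)$, and such a mistake costs $O(w)$. Mistakes thus add $\tilde O(\varepsilon T)$. Appendix D gives the proof.

### 3.3 Matching Lower Bound

**Theorem 3.3.** *Let $K\ge2$, $T\ge1$ and $d\ge C\log^6K$. Let $\mathcal D=N(0,I_d)$ and $\eta_t\sim N(0,1)$. For every policy there are a unit vector $\theta_*$ and an infinitely differentiable $f$ with $|f|\le1$ and $|f'|\le1$ such that*
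$$\mathbb ER_T\ge\frac{c}{\log^2K}\,\mathfrak R(d,K,T).$$

**Proof sketch of Theorem 3.3.** We use the bumps described in Section 1, with a random index. While the posterior of the index is diffuse, choosing among $K$ Gaussian arms raises the posterior mean of any nonnegative function on the tail by at most a factor $3/2$, up to a negligible error. We apply this fact to the number of pulls in the tail, to the information gained about the index, and to the reward. A stopping argument shows that the posterior stays diffuse with constant probability. Appendix E gives the proof.

**Remark 3.4.** The bound of Dey et al. (2026) has no polynomial dependence on $K$. This does not conflict with Theorem 3.3, whose hard instances have a vanishing Stein signal and use the Euclidean normalization of $\theta_*$.

### 3.4 Extension to Sparse High-dimensional Bandits

**Corollary 3.5.** *Suppose that $\theta_*$ has at most $s$ nonzero entries, with $s$ known. Algorithm 2, run with the $s$-sparse points of $\Theta$, has expected regret $\tilde O(M_0\,\mathfrak R(s,K,T))$ for every $\mathcal D$ satisfying Assumption 2.1. If $C\log^6K\le s\le d$, every policy has expected regret at least $c\,\mathfrak R(s,K,T)/\log^2K$ on some $s$-sparse instance with standard Gaussian arms and noise.*

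## 4 Conclusion

We have determined the minimax regret of single index bandits with Lipschitz reward functions, jointly in $d$, $K$ and $T$ and up to logarithmic factors, when $d\gtrsim\log^6K$. The rate has three terms: $T^{2/3}$ for learning the reward function, $\sqrt{dKT}$ for finding the index when the reward function is known, and $(dK^2T^3)^{1/5}$ for finding it when the reward function is unknown too.

**Limitation and Future Work:** The results are statistical. Algorithm 1 enumerates a grid of directions, and we report no experiments. The hardness of learning periodic functions of a Gaussian projection (Song et al., 2021) suggests that polynomial time will require further assumptions, but we prove no such statement. The lower bound concerns $\|\theta_*\|_2=1$, and the smaller class $\|\theta_*\|_1=1$ may admit a better rate. The replication step uses the independence of the arms within a round, so the upper bound does not cover dependent or adversarial arm sets.

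# Appendix

## A Related Work and Discussion

**Single Index Bandits:** The closest works are Kang et al. (2026), Dey et al. (2026) and Liu et al. (2026). Their algorithms are computationally efficient, and ours is not. Under their assumptions, their bounds can also be smaller than $\mathfrak R$ when $K$ is large. The $T^{2/3}$ part of Theorem 3.3 is not new: Dey et al. prove it for growing $K$, and Liu et al. for fixed $K$. We include a short proof that is uniform in $K$. Ma and Cai (2025) and Arya et al. (2026) study a different model, in which persistent arms have their own indices and reward functions. Rajaraman et al. (2024) analyze the initial search for the index when the learner may play any point of a ball.

**Single Index Models:** Searching over a grid of directions is a known way to obtain optimal mean-squared error (Gaïffas and Lecué, 2007), and our pilot is an estimator of this kind. Theorem 3.1 concerns the probability of a large error. To reduce that probability to $\delta$ by least squares and Markov's inequality, one needs mean-squared error $\delta/m^2$, and hence of order $m^3\delta^{-3/2}$ labels. In (3), the term $m^3$ carries no factor of $\delta$ once $\kappa\ge\delta^{-1/2}$.

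**Contextual Bandits under the Realizability Assumption:** Reductions to regression (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022) multiply the whole squared estimation error by $K$. Here they give $\tilde O(\sqrt K\,T^{2/3}+\sqrt{dKT})$. Choosing a direction resembles choosing a feature map for a linear bandit. For that problem, Moradipari et al. (2022) give an upper bound in which $K$ multiplies the feature dimension. Tirinzoni et al. (2022) give a lower bound in which $K$ multiplies the logarithm of the number of maps, which is the analogue of our term $\sqrt{dKT}$. A Lipschitz reward function is only approximately linear in finitely many features, and this causes the difficulty described next.

## B Summary of Technical Novelty

Even along the true direction, $m$ cells leave an error of order $1/m$. That error is uniformly small and does no harm. A wrong direction, however, can reach the same mean-squared error while erring by $\sqrt K/m$ on a $1/K$ fraction of the arms, which is about one arm per round. Using $\sqrt K\,m$ cells removes this problem, but there are then too many values to estimate.

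PACER uses the fine cells without estimating all their values. The direction $\alpha$ need not be close to $\theta_*$. It only has to group arms so that averaging within groups preserves the reward on the probes. The $K$ independent arms then let the learner revisit a few groups many times, and these nearly noiseless measurements certify a region proposed by a second direction. This use of two directions is the main new step in the upper bound. The main step in the lower bound is Lemma E.1, applied to a stopped posterior.

Several ingredients are borrowed.

- Testing $m$ means at cost $\sqrt m$ is classical (Baraud, 2002; Ingster and Suslina, 2003). Foster et al. (2019) used such rates for model selection in bandits.
- Differencing neighboring responses is standard in nonparametric regression (Rice, 1984).
- Prediction with abstention is studied by Rivest and Sloan (1988) and El-Yaniv and Wiener (2010).
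- Algorithm 2 is a form of successive elimination (Even-Dar et al., 2006; Perchet and Rigollet, 2013).
- Kang et al. (2026) use truncation for finite-variance noise, and use independence of the arms to compute the law of a selected arm.
- Hard instances made of small bumps are standard in Lipschitz bandits (Kleinberg, 2004).

## C Proof of Theorem 3.1

### C.1 Useful Lemmas

**Lemma C.1.** *Let $\hat v$ be the average of $n$ i.i.d. variables in $[0,b]$ with mean $v$. For every $\zeta>0$,*
$$\mathbb P\big(|\hat v-v|>(v+\zeta)/100\big)\le2e^{-cn\zeta/b}.$$

*Proof.* Apply Bernstein's inequality with the variance bound $bv$. ∎

**Lemma C.2.** *Let $g$ be the least-squares fit to a batch over a finite class $\mathcal G$ of $[0,1]$-valued functions. With probability at least $1-e^{-\iota}$,*
$$\|g-r\|_{L^2(\nu)}^2\le3\min_{g'\in\mathcal G}\|g'-r\|_{L^2(\nu)}^2+C(\log|\mathcal G|+\iota)/n.$$

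*Proof.* The variable $(\tilde y-g')^2-(\tilde y-r)^2$ is bounded by $1$, has mean $\|g'-r\|^2$, and has variance at most $4\|g'-r\|^2$. By Bernstein's inequality and a union bound, its empirical mean is within $\frac12\|g'-r\|^2+C(\log|\mathcal G|+\iota)/n$ of its mean for every $g'$. Compare $g$ with the minimizer. ∎

**Lemma C.3.** *Let $Y_j,Y_j'$, for at most $m$ indices $j$, be independent. Suppose that $Y_j$ and $Y_j'$ are each an average of $\ell$ independent variables in $[-1,1]$ with mean $b_j$. For $x\ge1$, with probability at least $1-4e^{-x}$,*
$$\Big|\sum_jY_jY_j'-\|b\|_2^2\Big|\le\tfrac12\|b\|_2^2+C(\sqrt{mx}+x)/\ell .$$

*Proof.* The errors $\xi_j=Y_j-b_j$ and $\xi_j'=Y_j'-b_j$ are sub-Gaussian with variance proxy $1/\ell$. Hence, with probability at least $1-2e^{-x}$,
$$\Big|\sum_jb_j(\xi_j+\xi_j')\Big|\le2\|b\|_2\sqrt{x/\ell}\le\tfrac12\|b\|_2^2+2x/\ell.$$
The products $\xi_j\xi_j'$ are independent and centered, with sub-exponential norm $O(1/\ell)$. Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1) gives $|\sum_j\xi_j\xi_j'|\le C(\sqrt{mx}+x)/\ell$ with probability at least $1-2e^{-x}$. ∎

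### C.2 Proof of Theorem 3.1

Put $\zeta=\delta/(10^4m)$ and $\Delta=r-g$. Since $10m/\sqrt\delta\le N\le11m/\sqrt\delta$, we have $\zeta\le1/(900N)$. By (2), $r$ varies by at most $2/M$ on each $(\theta^\circ,M)$-cell for $M\in\{m,100m,N\}$. The constant in $n$ makes $n\zeta/\bar d$ as large as we wish.

A *failure* is the violation of one of the high-probability statements below. Each statement concerns fresh data and is proved conditionally on the earlier data.

**Step 1: the true region.** The pilot class has log-cardinality $O(\bar d+m\iota)$ and contains a function uniformly within $2/(100m)$ of $r$. Lemma C.2 gives $\|\Delta\|^2_{L^2(\nu)}\le h^2/100$, so $\nu(|\Delta|>h)\le0.01$.

Since $n\ge C\iota m^3$, the Chernoff and Hoeffding inequalities give two further facts with probability $1-O(e^{-\iota})$. Every $(\theta^\circ,m)$-cell of mass at least $1/(100m)$ is full, and $|g_{\theta^\circ}-r|\le3h$ on all full cells. The cells that are not full therefore have total mass at most $0.01$, and
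$$\nu(H_{\theta^\circ})\ge0.98,\qquad|\Delta|\le7h\ \text{ on }H_{\theta^\circ}.\tag{4}$$

**Step 2: the trimmed regions.** Each of $\hat\nu$ and $\tilde\nu$ is evaluated on $e^{O(\bar d)}$ sets determined by earlier batches. By Lemma C.1, with probability $1-O(e^{-\iota})$, each such set $S$ has empirical mass within $(\nu(S)+\zeta)/100$ of $\nu(S)$. Consequently, for every $v\ge\zeta$,
$$\hat\nu(S)\ge v\ \Rightarrow\ \nu(S)\ge0.98v,\qquad\hat\nu(S)\le v\ \Rightarrow\ \nu(S)\le1.03v,\tag{5}$$
and the same holds for $\tilde\nu$. In particular $\theta^\circ\in\Theta_0$, and $\nu(H_\theta)\ge0.94$ for all $\theta\in\Theta_0$.

Fix $\alpha,\theta\in\Theta_0$ and write $H=H_\alpha\cap H_\theta$, so that $\nu(H)\ge0.88$. By (5),
$$\nu(Q)\ge\frac1{110N}\ \text{ for large }Q,\qquad\nu(Q\cap H)\ge0.4\,\nu(Q)\ge\zeta\ \text{ for every piece }Q\cap H.\tag{6}$$
The cells that are not large have total mass at most $0.02$. If a large cell $Q$ yields no piece, then (5) gives $\nu(Q\cap H)\le\frac23\nu(Q)$, and so $\nu(Q\cap H)\le2\nu(Q\setminus H)$. Therefore
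$$\nu(G_{\alpha,\theta})\ge0.88-0.02-2\cdot0.12\ge\tfrac12 .$$

For $x\in G_{\alpha,\theta}$, let $P\varphi(x)$ be the $\nu$-average of $\varphi$ over the piece containing $x$. The operator $P$ depends on $(\alpha,\theta)$. Since $m$ divides $N$, a piece lies in a single $(\alpha,m)$-cell, where $g_\alpha$ is constant. It also lies in $H_\alpha$. Hence
$$|g-Pg|\le8h\quad\text{on }G_{\alpha,\theta}.\tag{7}$$

**Step 3: pairing.** Fix a test. Its probes are disjoint, and each has mass at least $\mu/2$ by (5). There are thus at most $\min\{m,2/\mu\}$ of them. Define
$$b_j=\mathbb E_\nu[r-Pr\mid S_j].$$
Extend the fifth and sixth batches to infinite i.i.d. sequences. Subsequences falling in disjoint sets are independent i.i.d. sequences from the conditional laws. Processing the selected points in a fixed order, we therefore obtain independent pairs, and the label difference of a pair from $S_j$ has mean $b_j$.

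We check that the first $n$ points of each sequence suffice. A probe needs $2\ell\le n\mu/25$ points and receives at least $n\mu/2$ in expectation. The number of partners needed from a piece $\Pi$ is a sum of independent indicators with mean
$$2\ell\sum_j\nu(\Pi\mid S_j)\le\frac{4\ell}{\mu}\,\nu(\Pi)\le\frac{n\nu(\Pi)}{10},$$
while the number available has mean $n\nu(\Pi)$. Both $\mu$ and $\nu(\Pi)$ are at least $\zeta$. By Chernoff's inequality, a shortage has probability at most $(m+2N)e^{-cn\zeta}$.

There are $e^{O(\bar d)}$ tests. Apply Lemma C.3 with $x=C\bar d$ and take a union bound. By the choice of $n$, with probability $1-O(e^{-\iota})$ there is no shortage and every test satisfies
$$\Big|\sum_jY_jY_j'-\|b\|_2^2\Big|\le\tfrac12\|b\|_2^2+\frac{\delta h^2}{2\mu}.\tag{8}$$
If $\alpha=\theta^\circ$, then $|b_j|\le2/N\le h\sqrt\delta/5$, so $\|b\|_2^2\le2\delta h^2/(25\mu)$. By (8), $\theta^\circ$ passes all its tests, and the algorithm can choose some $\alpha$. For the chosen $\alpha$, (8) gives $\|b\|_2^2\le3\delta h^2/\mu$. In each of its tests, therefore,
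$$\#\{j:|b_j|>h\}\le3\delta/\mu.\tag{9}$$

**Step 4: replication.** Given the cell in which it lands, each collected sample is a fresh draw from that cell. The draws, together with their assigned samples, are therefore independent.

Fix $u$ and $\theta$, and condition on a draw $x\in G_{\alpha,\theta}$. By (6), each of its $\ell_u$ samples lands in the piece of $x$ with probability at least $0.4$. By the Chernoff and Hoeffding inequalities, with probability at least $1-e^{-2\iota}$, at least $\ell_u/5$ of them do so and their average of $\tilde y-g$ is within $u$ of $P\Delta(x)$.

For $\theta=\theta^\circ$ we have $|P\Delta|\le7h$ by (4). There are $O(\bar dm/\delta)=O(e^\iota)$ draws in total, so $\theta^\circ$ is discarded with probability $O(e^{-\iota})$.

Now suppose that $\nu(G_{\alpha,\theta}\cap\{|P\Delta|>7h+2u\})>\delta h/u$ for some $u$. Each of the $s_u$ draws then discards $\theta$ with probability at least $\delta h/(2u)$, so $\theta$ survives with probability at most $e^{-\bar d}$. By a union bound over $\Theta_0$, with probability at least $1-e^{-\iota}$ no such $\theta$ survives. The intervals $[7h+2u,7h+4u]$ cover $[9h,1]$. Integrating the tail bounds over them shows that the returned set $G$ satisfies
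$$\int_G(|P\Delta|-9h)_+\,d\nu\le\sum_u2u\cdot\frac{\delta h}u\lesssim\iota\delta h.\tag{10}$$

**Step 5: from $P\Delta$ to $\Delta$.** We bound $\nu(G\cap\{\Delta>22h\})$ using the tests $(\alpha,\theta,\theta^\circ,+,\mu)$. The set $\{\Delta<-22h\}$ is treated in the same way with the other sign.

Let $I_j$ be a $(\theta^\circ,m)$-cell that meets $\mathcal X$, and let $\rho_j$ be the infimum of $r$ on it. Then $\rho_j\le r\le\rho_j+2h$ there. Let $u_j$ be the largest multiple of $h$ not exceeding $\rho_j-19h$, and put
$$B_j=G\cap I_j\cap\{g\le u_j\}.$$
We have $\Delta\ge19h$ on $B_j$. Conversely, if $x\in G\cap I_j$ and $\Delta(x)>22h$, then $g(x)<\rho_j-20h<u_j$, so $x\in B_j$. It thus suffices to bound $\sum_j\nu(B_j)$.

By (5), the indices with $\tilde\nu(B_j)<2\delta/m$ contribute at most $3\delta$. For any other index, choose the power of two $\mu$ with $\mu\le\tilde\nu(B_j)<2\mu$. The set $B_j$ belongs to the nested family that defines the probe $S_j$ at level $\mu$. Hence that probe exists and $S_j\subseteq B_j$. Moreover $\nu(B_j)\le3\mu\le6\nu(S_j)$. There are two cases.

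- Suppose that $|b_j|>h$. By (9), such indices contribute at most $9\delta$ for each of the $O(\iota)$ values of $\mu$.
- Suppose that $|b_j|\le h$. By (7),
$$\mathbb E_\nu[P\Delta\mid S_j]=\mathbb E_\nu[\Delta\mid S_j]-b_j+\mathbb E_\nu[g-Pg\mid S_j]\ge19h-h-8h=10h.$$
Hence $\int_{S_j}(|P\Delta|-9h)_+\,d\nu\ge h\nu(S_j)\ge h\nu(B_j)/6$. These probes lie in different cells $I_j$, so by (10) such indices contribute $O(\iota\delta)$.

This proves the error bound.

**Step 6: the number of rounds.** The six batches and the draws of the replication step make up $O(n)$ unrestricted samples. Each takes at most $2/\min\{\beta,\kappa\}$ rounds in expectation.

Fix $u$. By Lemma C.1, with probability at least $1-e^{-2\iota}$ every cell $Q$ is drawn at most $2s_u\nu(Q)+C\iota$ times. By (6), a large cell then needs at most $\Gamma_u\nu(Q)$ samples, where $\Gamma_u=C\ell_u(s_u+N\iota)$. When $k$ samples remain to be collected, the requested set therefore has mass at least $k/\Gamma_u$. The expected collection time is at most
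$$\sum_{k=1}^{s_u\ell_u}\Big(\frac2\beta+\frac{2\Gamma_u}{\kappa k}\Big)\lesssim\frac{s_u\ell_u}\beta+\frac{\iota\Gamma_u}\kappa .$$
Finally, $\sum_us_u\ell_u\lesssim\iota\bar dm^2/\delta\lesssim n$, $\sum_u\ell_u\lesssim\iota m^2$, and $N\lesssim m/\sqrt\delta$. Summing over $u$ gives (3). ∎

## D Proof of Theorem 3.2

### D.1 Useful Lemmas

**Lemma D.1.** *Let $x,x'\in\mathcal X$ and $a=f(x^\top\theta_*)-f(x'^\top\theta_*)\ge0$. Then*
$$\frac{3a}{4M_0}\le r(x)-r(x')\le\frac a{M_0}\le|z_{\theta_*}(x)-z_{\theta_*}(x')|.$$

*Proof.* Use the same noise $\eta$ for both arms. The truncated rewards differ by an amount in $[0,a]$. They differ by exactly $a$ when $|\eta|\le2\sigma$, which has probability at least $3/4$ by Chebyshev's inequality. The last inequality holds because $M_0\ge2LL_{f'}$. ∎

**Lemma D.2.** *Fix $A$, $u_\beta$ and the intervals. Put $p=\mathcal D(\underline r\le u_\beta)$ and $\kappa=K\mathcal D(A)p^{K-1}$, and suppose that $\kappa>0$. The rule for serving requests gives $(p^K,\kappa)$-access to $\nu=\mathcal D(\cdot\mid A)$, and it pulls only active arms.*

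*Proof.* Arm $a$ serves the request $V$ exactly when $x_a\in V$, all earlier arms lie in $\{\underline r\le u_\beta\}\setminus V$, and all later arms lie in $\{\underline r\le u_\beta\}$. The last two conditions are independent of $x_a$, so the sample has law $\nu(\cdot\mid V)$.

Let $\omega=\mathcal D(V\cap\{\underline r\le u_\beta\})/p\le\mathcal D(V)/p$. The success probability is
$$\mathcal D(V)\,p^{K-1}\sum_{a=0}^{K-1}(1-\omega)^a\ \ge\ \tfrac12\mathcal D(V)\,p^{K-1}\min\{K,1/\omega\}\ \ge\ \tfrac12\min\{\kappa\nu(V),p^K\}.$$
Every $x\in A$ has $\overline r(x)\ge u_\beta$, so a free arm in $A$ is active. ∎

For the $i$th call to PACER, with parameters $w_i,m_i$ and output $(g_i,G_i)$, define the error set $E_i=G_i\cap\{|r-g_i|>22/m_i\}$.

**Lemma D.3.** *Fix arms $x_1,\dots,x_K$. Let $W$ be the largest interval length among those that are currently active. Let*
$$Z=\sum_iw_i\,\mathbf 1\{\text{some }x_a\in E_i\text{ is active under the intervals in force during call }i\},$$
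*where the sum is over calls in completed sweeps. Every currently active arm $x$ satisfies $\max_ar(x_a)-r(x)\le2W+2Z$.*

*Proof.* Follow these $K$ arms through the successive interval functions. The intervals are nested, so $l=\max_b\underline r(x_b)$ never decreases and an inactive arm stays inactive.

Suppose that an arm was active just before each of its updates so far. We claim that its value of $r$ is within $Z$ of its interval. If some update first excluded this value, the arm belongs to the corresponding $E_i$, and so $Z\ge w_i$. All later intervals lie inside the last correct one, which has length $w_i$. This proves the claim.

Thus $r(x)\ge\overline r(x)-W-Z\ge l-W-Z$ for an active arm $x$. If a best arm $x^*$ is active, then $r(x^*)\le\underline r(x^*)+W+Z\le l+W+Z$. Otherwise, apply the claim at the first moment when $x^*$ was inactive. Its upper endpoint was then below the value of $l$ at that moment, so $r(x^*)\le l+Z$ for the current $l$. ∎

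### D.2 Proof of Theorem 3.2

With probability at least $1-1/T$, all $KT$ arms lie in $\mathcal X$. Replacing $\mathcal D$ by $\mathcal D(\cdot\mid\mathcal X)$ therefore changes the expected regret by $O(L_f)$, and we assume $\mathcal D(\mathcal X)=1$. By Lemma D.1, it suffices to show that the regret measured with $r$ is $\tilde O(\varepsilon T)$.

**Step 1: the calls are valid.** In every call we have $\varepsilon\le\gamma\le w$ and $\gamma/w\le\hat\kappa\le K$. Hence $\delta\le1$ and $\delta/m\ge1/(256KT)$. Since $\varepsilon_0\le1/2$ implies $\bar d\le T$, condition (1) holds. The grid point $\theta^\circ$ nearest to $\theta_*$ has $|z_{\theta^\circ}-z_{\theta_*}|\le1/(2\cdot10^7KT)$ on $\mathcal X$. Together with Lemma D.1, this gives (2).

Fix a sweep and let $F(u)=\mathcal D(\underline r\le u)$. All interval endpoints are multiples of $\varepsilon/4$. By Lemma C.1, each estimation step satisfies
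$$|\hat q(u)-F(u)^K|\le\frac{F(u)^K+\gamma}{100}\ \text{ for all such }u,\qquad|\hat\kappa-\kappa|\le\frac{\kappa+\gamma}{100}\tag{11}$$
with probability $1-O(e^{-\iota})$, where $\kappa$ is as in Lemma D.2. A violation of (11) also counts as a failure. Everything below refers to the time before the first failure.

Since $\beta\ge\gamma$, (11) gives $p^K\ge\beta/2$. It also gives $F(\overline r(x))^K\le3\beta\le6p^K$ for $x\in A$. An arm located at $x$ is active with probability $F(\overline r(x))^{K-1}$. Hence, for every $E\subseteq A$,
$$\mathbb P(\text{some arm in }E\text{ is active})\le6K\mathcal D(E)\,p^{K-1}.\tag{12}$$
When PACER is called, (11) gives $\hat\kappa/2\le\kappa\le2\hat\kappa$. When the loop exits, it gives $\kappa\le2\gamma/w$.

Each call at least halves $\kappa$, and $\kappa\le K$, so each loop makes $O(\iota)$ calls. There are $O(\iota^3)$ triples $(\gamma,w,\beta)$, and so $O(\iota^4)$ calls in total. The probability of any failure is $O(\iota^4e^{-\iota})=O(1/T)$. Failures thus contribute $O(1)$ to the regret.

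**Step 2: the regret of a round.** Consider the end of sweep $(\gamma,w)$. A point whose interval still has length $w$ is of one of two kinds.

- It was left in $A$ when some loop exited. By (12), an arm of this kind is active with probability $O(\iota\gamma/w)$.
- It has $\hat q(\overline r(x))<\gamma/w$. Let $u^*$ be the largest multiple of $\varepsilon/4$ with $\hat q(u^*)<\gamma/w$. If an arm of this kind is active, then $\max_b\underline r(x_b)\le u^*$. By (11), this has probability $F(u^*)^K\le2\gamma/w$.

These bounds use the intervals in force during the sweep. They remain valid after later updates, which only shrink the set of active arms. Later sweeps of the same epoch create no new intervals of length $w$. At the end of epoch $\gamma$, taking expectations over a fresh arm set, we therefore have
$$\mathbb EW\le\gamma+\sum_{w\ge\gamma}w\cdot O(\iota\gamma/w)\lesssim\iota^2\gamma .$$
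For each arm set, $W$ never increases and is at most $1$. So $\mathbb EW\lesssim\iota^2\gamma$ throughout epoch $\gamma$, and $\mathbb EW\lesssim\iota^2\varepsilon$ after the last epoch.

By (12) and Theorem 3.1, call $i$ contributes at most $6w_i\kappa\,\nu(E_i)\lesssim w_i\kappa\iota\delta\lesssim\iota\varepsilon$ to $\mathbb EZ$. Hence $\mathbb EZ\lesssim\iota^5\varepsilon$. By Lemmas D.2 and D.3, the conditional expected regret of a round given the past is
$$O(\iota^2\gamma+\iota^5\varepsilon)\ \text{ in epoch }\gamma,\qquad O(\iota^5\varepsilon)\ \text{ after the last epoch.}\tag{13}$$

**Step 3: the length of an epoch.** Define
$$\mathcal C=\frac1\varepsilon+K\sqrt{\frac{\bar d}\varepsilon}+K\bar d .$$
In a call we have $m=256/w$, $1/\delta\le Kw/\varepsilon$, and $\min\{p^K,\kappa\}\ge\gamma/(2w)$. Apart from the factor $C\iota^3$, the first term of (3) is at most a constant times
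$$\frac w\gamma\cdot\frac1{w^2}\Big(\frac1w+\frac{Kw}\varepsilon\big(\sqrt{\bar d/w}+\bar d\big)\Big)\le\frac{\mathcal C}{\gamma\varepsilon}.$$
Since $1/\delta\le2w\kappa/\varepsilon$, the second term is at most a constant times
$$\frac1{w^3}\sqrt{\frac{w}{\varepsilon\kappa}}\lesssim\frac1{w^2\sqrt{\varepsilon\gamma}}\le\frac1{\gamma\varepsilon^2}\le\frac{\mathcal C}{\gamma\varepsilon}.$$
Also $n_\gamma\lesssim\mathcal C/(\gamma\varepsilon)$. The expected number of rounds of epoch $\gamma$ before a failure is therefore $\tilde O(\mathcal C/(\gamma\varepsilon))$.

**Step 4: summation.** Whether a round belongs to epoch $\gamma$ and precedes all failures is determined by the past. We may therefore multiply (13) by the expected epoch lengths. The expected regret is
$$\tilde O\big(\varepsilon T+\mathcal C/\varepsilon\big)=\tilde O\Big(\varepsilon T+\varepsilon^{-2}+K\sqrt{\bar d}\,\varepsilon^{-3/2}+K\bar d/\varepsilon\Big).$$
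Since $\varepsilon\ge\varepsilon_0$, each of the last three terms is at most $\varepsilon T$. Finally, $\bar d\lesssim d\log(dKT)$, and the regret measured with $r$ never exceeds $T$. ∎

## E Proof of Theorem 3.3

Let $Z_0\sim N(0,1)$, and write $\bar\varphi=\mathbb E\varphi(Z_0)$ for a function $\varphi$ on $\mathbb R$. Put $q=1/(100K)$. By continuity there is $u_0\ge1$ such that the window $J=[u_0,u_0+1/u_0]$ has Gaussian mass $q$. Since $q\le e^{-u_0^2/2}$, we have $u_0\lesssim\sqrt{\log K}$. The Gaussian density varies on $J$ by a factor of at most $e^{3/2}<5$. Set
$$B=u_0+1,\qquad k=\lceil10\log K\rceil,\qquad\rho=\frac1{10kB^2},\qquad\Lambda=\frac{d\rho^2}4,\qquad\xi=3e^{-\Lambda/k}.$$
Then $\Lambda\gtrsim d/\log^4K$ and $\Lambda/k\gtrsim d/\log^5K$. The hypothesis on $d$ gives $d/\log^5K\ge\max\{C\log K,\ C^{5/6}d^{1/6}\}$. For large $C$, therefore,
$$\Lambda\ge32,\qquad\xi\le10^{-5}d^{-3}K^{-6}.\tag{14}$$
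Let $\mathcal U$ be the uniform distribution on $\{\pm d^{-1/2}\}^d$.

### E.1 Useful Lemmas

**Lemma E.1.** *Let $\mu\le e^\Lambda\mathcal U$ be a measure of total mass at most one. For each $\theta$, let $\varphi_\theta:\mathbb R\to[0,1]$ vanish outside $J$. If $X_1,\dots,X_K$ are i.i.d. $N(0,I_d)$, then*
$$\mathbb E\max_{a\le K}\int\varphi_\theta(X_a^\top\theta)\,\mu(d\theta)\le\frac32\int\bar\varphi_\theta\,\mu(d\theta)+\xi .$$

*Proof.* Let $Y=\int\varphi_\theta(X_1^\top\theta)\,\mu(d\theta)$. The left side is at most $(K\,\mathbb EY^k)^{1/k}\le e^{0.1}(\mathbb EY^k)^{1/k}$, and
$$\mathbb EY^k=\int\mathbb E\prod_{i=1}^k\varphi_{\theta_i}(X_1^\top\theta_i)\ \mu(d\theta_1)\cdots\mu(d\theta_k).$$
By Hoeffding's inequality, the tuples with $|\theta_i^\top\theta_j|>\rho$ for some $i\ne j$ have total mass at most $k^2e^\Lambda e^{-d\rho^2/2}=k^2e^{-\Lambda}$.

For any other tuple, the Gram matrix $\Sigma$ satisfies $\|\Sigma-I\|_{\rm op}\le k\rho\le1/40$. On $[-B,B]^k$, the ratio of the $N(0,\Sigma)$ density to the $N(0,I)$ density is then at most
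$$(1-k\rho)^{-k/2}\exp(k\rho\cdot kB^2/2)\le e^{0.1k}.$$
The integrand for such a tuple is at most $e^{0.1k}\prod_i\bar\varphi_{\theta_i}$. It follows that
$$(\mathbb EY^k)^{1/k}\le e^{0.1}\int\bar\varphi_\theta\,\mu(d\theta)+k^{2/k}e^{-\Lambda/k}.$$
We conclude with $e^{0.2}\le3/2$ and $e^{0.1}k^{2/k}\le3$. ∎

### E.2 Proof of Theorem 3.3

**Step 1: the instances.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(0,1)$, equals $1$ on $[\frac13,\frac23]$, and has $|\psi'|\le4$. Split $J$ into $m$ equal intervals, and let $\psi_j$ be $\psi$ rescaled to the $j$th one. For $s\in\{\pm1\}^m$ put
$$f_s=\varepsilon\sum_{j=1}^ms_j\psi_j .$$
We always choose $4\varepsilon mu_0\le1$, so that $|f_s|\le1$ and $|f_s'|\le1$. The middle third of each interval has Gaussian mass at least $q/(15m)$. Hence
$$\frac q{15m}\le\bar\psi_j\le\frac{5q}m,\qquad\frac q{15}\le\pi:=\sum_j\bar\psi_j\le q .$$
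Draw $\theta_*\sim\mathcal U$. We use two priors for $s$, both independent of $\theta_*$:

- *Prior A:* $s$ is uniform on $\{\pm1\}^m$, where $m=\lfloor1/(4u_0\varepsilon)\rfloor\ge1/(8u_0\varepsilon)$.
- *Prior B:* $m=1$ and $s_1=1$.

It suffices to bound the Bayes regret of a deterministic policy. Let $\mathcal H_t$ be the history after round $t$, and let $\mathcal F_t=\sigma(\theta_*,\mathcal H_t)$.

**Step 2: stopping the posterior.** Let
$$\mathcal L_t(\theta)=\mathbb E_s\prod_{i\le t}\exp\big(y_if_s(x_i^\top\theta)-\tfrac12f_s(x_i^\top\theta)^2\big),\qquad\mathcal M_t=\int\mathcal L_t\,d\mathcal U .$$
The posterior of $\theta_*$ has density $\mathcal L_t/\mathcal M_t$ with respect to $\mathcal U$. Let $\tau(\theta)$ be the first $t$ with $\mathcal L_t(\theta)>e^\Lambda\mathcal M_t$. Then $\tau=\tau(\theta_*)$ is a stopping time for $(\mathcal F_t)$.

Given $\mathcal H_{t-1}$, the posterior restricted to $\{\theta:\tau(\theta)\ge t\}$ satisfies the hypothesis of Lemma E.1, and $x_t$ is one of $K$ fresh Gaussian arms. Hence every $\mathcal F_{t-1}$-measurable random function $\varphi:\mathbb R\to[0,1]$ that vanishes outside $J$ satisfies
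$$\mathbb E\big[\mathbf 1_{\tau\ge t}\,\varphi(x_t^\top\theta_*)\big]\le\tfrac32\,\mathbb E\big[\mathbf 1_{\tau\ge t}\,\bar\varphi\big]+\xi.\tag{15}$$
Taking $\varphi=\sum_j\psi_j$ and using (14), we get
$$\mathbb E\sum_{t\le\tau\wedge T}\sum_j\psi_j(x_t^\top\theta_*)\le2Tq.\tag{16}$$

**Step 3: little information implies large regret.** Let $I=\mathbb E\log\mathcal L_{\tau\wedge T}(\theta_*)$. We claim that
$$I\le\Lambda/16\quad\Longrightarrow\quad\mathbb ER_T\ge c\,\varepsilon T.\tag{17}$$
The processes $1/\mathcal M_t$ and $1/\mathcal L_t(\theta_*)$ are nonnegative martingales of mean one, for $(\mathcal H_t)$ and $(\mathcal F_t)$ respectively. By the maximal inequality, $\mathbb P(\min_t\mathcal M_t\le1/8)\le1/8$. By optional stopping, the negative part of $\log\mathcal L_{\tau\wedge T}(\theta_*)$ has mean at most $1$. If $\tau\le T$ and $\mathcal M_\tau>1/8$, then $\log\mathcal L_\tau(\theta_*)\ge\Lambda-3$. Markov's inequality and (14) give
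$$\mathbb P(\tau\le T)\le\frac18+\frac{I+1}{\Lambda-3}\le\frac14 .$$

Let $\phi=\max\{f_s,0\}$. The regret of round $t$ is at least $\max_a\phi(x_{t,a}^\top\theta_*)-\phi(x_t^\top\theta_*)$, which is nonnegative. Considering the event that exactly one arm has its index in $J$, we get
$$\mathbb E\big[\mathbf 1_{\tau\ge t}\max_a\phi(x_{t,a}^\top\theta_*)\big]\ge K(1-q)^{K-1}\,\mathbb E[\mathbf 1_{\tau\ge t}\bar\phi]\ge0.99K\,\mathbb E[\mathbf 1_{\tau\ge t}\bar\phi].$$
Given $\mathcal F_{t-1}$, the arm $x_t$ is independent of $s$. So (15), applied to $\varphi=\mathbb E[\phi\mid\mathcal F_{t-1}]/\varepsilon$, gives
$$\mathbb E\big[\mathbf 1_{\tau\ge t}\,\phi(x_t^\top\theta_*)\big]\le\tfrac32\,\mathbb E[\mathbf 1_{\tau\ge t}\bar\phi]+\varepsilon\xi .$$
Under either prior, $\bar\phi\le\varepsilon\pi$ and $\mathbb E\bar\phi\ge\varepsilon\pi/2$. Hence $\mathbb E[\mathbf 1_{\tau\ge t}\bar\phi]\ge\varepsilon\pi/4$. Since $0.99K-1.5\ge0.24K$ and $K\pi\ge1/1500$, the expected regret of each round is at least $(4\cdot10^{-5}-\xi)\varepsilon$. This proves (17).

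By the chain rule, $I=\sum_{t\le T}\mathbb E[\mathbf 1_{\tau\ge t}\mathrm{KL}_t]$. Here $\mathrm{KL}_t$ is the Kullback–Leibler divergence of the law of $y_t$ given $(\mathcal F_{t-1},x_t)$ from $N(0,1)$.

**Step 4: the term $\sqrt{dKT}$.** Use Prior B with $\varepsilon=\frac14\min\{1/u_0,\sqrt{\Lambda K/T}\}$. Then $\mathrm{KL}_t\le\frac12\varepsilon^2\psi_1(x_t^\top\theta_*)$, so (16) gives $I\le Tq\varepsilon^2\le\Lambda/16$. By (17),
$$\mathbb ER_T\gtrsim\min\{T,\sqrt{dKT}\}/\log^2K .$$

**Step 5: the term $(dK^2T^3)^{1/5}$.** If $T>d^3K^6$, this term is at most $T^{2/3}$ and Step 6 covers it. Assume $T\le d^3K^6$, and use Prior A with
$$\varepsilon=\tfrac14\min\Big\{\frac1{u_0},\ \Big(\frac{\Lambda K^2}{u_0T^2}\Big)^{1/5}\Big\}.$$
The bumps have disjoint supports, so the signs are independent given $\mathcal F_t$, with means
$$\hat s_{j,t}=\tanh\Big(\varepsilon\sum_{i\le t}\psi_j(x_i^\top\theta_*)\,y_i\Big).$$
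Each $\hat s_{j,t}$ is a martingale that starts at zero. Its increment in round $i$ is at most $\varepsilon\psi_j(x_i^\top\theta_*)|y_i|$ in absolute value, and $\mathbb E[y_i^2\mid\mathcal F_{i-1},x_i]\le2$. For every stopping time $\tau'\le T$, orthogonality of the increments gives
$$\sum_j\mathbb E\,\hat s_{j,\tau'}^2\le2\varepsilon^2\,\mathbb E\sum_{i\le\tau'}\sum_j\psi_j(x_i^\top\theta_*).\tag{18}$$
With $\tau'=\tau\wedge(t-1)$ and (16), this yields $\sum_j\mathbb E[\mathbf 1_{\tau\ge t}\hat s_{j,t-1}^2]\le4\varepsilon^2Tq$.

If $x_t^\top\theta_*\notin J$, then $\mathrm{KL}_t=0$. If it lies in the $j$th interval, put $a=\varepsilon\psi_j(x_t^\top\theta_*)\le1$. The conditional law of $y_t$ is a mixture of $N(\pm a,1)$ with weights $(1\pm\hat s_{j,t-1})/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,
$$\mathrm{KL}_t\le\cosh(a^2)-1+\hat s_{j,t-1}^2\sinh(a^2)\le\big(\varepsilon^4+2\varepsilon^2\hat s_{j,t-1}^2\big)\,\psi_j(x_t^\top\theta_*).$$
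The function $\varphi=\sum_j(\varepsilon^4+2\varepsilon^2\hat s_{j,t-1}^2)\psi_j$ takes values in $[0,1]$. Applying (15) to it and summing over $t$ gives
$$I\le\tfrac32Tq\varepsilon^4+\frac{60\,T^2q^2\varepsilon^4}m+T\xi\le0.015\,\frac{T\varepsilon^4}K+0.048\,\frac{u_0T^2\varepsilon^5}{K^2}+10^{-5}.$$
By the choice of $\varepsilon$, we have $u_0T^2\varepsilon^5/K^2\le\Lambda/4^5$. We also have $T\varepsilon^4/K\le\Lambda/4^4$. This is clear if $T\le K$, and otherwise it follows from $T\varepsilon^4/K\le4^{-4}\Lambda^{4/5}(K/T)^{3/5}$. Hence $I\le\Lambda/16$, and (17) gives
$$\mathbb ER_T\gtrsim\min\{T,(dK^2T^3)^{1/5}\}/\log^2K .$$

**Step 6: the term $T^{2/3}$.** Use Prior A with $\varepsilon=T^{-1/3}/(4u_0)$. By (18) with $\tau'=t-1$, we have $\sum_j\mathbb E\hat s_{j,t-1}^2\le2\varepsilon^2T\le m/4$. Hence $\frac1m\sum_j\mathbb E|\hat s_{j,t-1}|\le\frac12$.

For each $j$, consider the event that one arm of round $t$ has its index in the middle third of the $j$th interval and all other indices lie outside $J$. These events are disjoint. Each has conditional probability at least $0.99Kq/(15m)\ge1/(1600m)$ given $\mathcal F_{t-1}$.

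On such an event, pulling that arm costs $\varepsilon$ if $s_j=-1$, and not pulling it costs $\varepsilon$ if $s_j=1$. The conditional expected regret is therefore at least $\varepsilon(1-|\hat s_{j,t-1}|)/2$. Summing over $j$ and $t$,
$$\mathbb ER_T\ge\frac{\varepsilon T}{6400}\gtrsim\frac{T^{2/3}}{\log^2K}.$$

The largest of the bounds in Steps 4–6 is at least $c\,\mathfrak R(d,K,T)/\log^2K$. Some instance in the support of the corresponding prior has at least this expected regret. ∎

## F Proof of Corollary 3.5

The proof of Theorem 3.2 uses $\Theta$ only through $\log|\Theta|$ and the existence of $\theta^\circ$. Rounding an $s$-sparse vector to the grid keeps it $s$-sparse, and the $s$-sparse grid points have log-cardinality $O(s\log(dKT))$. This gives the upper bound.

For the lower bound, apply Theorem 3.3 to the first $s$ coordinates. The remaining coordinates are independent Gaussian variables, which a policy in dimension $s$ can generate itself. ∎
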